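# Generalization Bounds for SGD through the Entropy of Its Own Minibatches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropy flow computations give time-uniform generalization bounds for algorithms that inject fresh noise, such as stochastic gradient Langevin dynamics (SGLD). They break down for plain stochastic gradient descent (SGD), whose transition kernel on a fixed dataset is atomic. We prove that multi-pass SGD with weight decay nevertheless satisfies the SGLD bound, at the noise level set by its own minibatches. No convexity or mixing is assumed. The complexity term is a discounted sum of squared full-batch gradients and of a Rényi divergence that measures how far the gradient noise is from Gaussian, and its constants are absolute. The bound holds at all times, after a short burn-in, for the iterate read at exponentially fine precision. Under additional regularity it holds for the exact iterate over exponentially many epochs. We require the sample size $n$ to be polynomially large, and the step size times a Hessian trace to be at most a small multiple of $b\log n$, where $b$ is the batch size. The second condition is sharp up to an absolute constant.

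## 1. Introduction

Let $S=(z_1,\dots,z_n)\sim\mu_z^{\otimes n}$ be a dataset and $\ell:\mathbb R^d\times\mathcal Z\to\mathbb R_+$ a loss. The generalization error of a parameter $x$ is
$$G_S(x):=\mathbb E_{Z\sim\mu_z}[\ell(x,Z)]-\frac1n\sum_{i=1}^n\ell(x,z_i).$$
We study it along SGD with step size $\eta$, batch size $b$ and weight decay $\lambda>0$:
$$X_{k+1}=(1-\eta\lambda)X_k-\frac\eta b\sum_{i\in B_k}g(X_k,z_i).\tag{1}$$
The $B_k$ are independent uniform $b$-subsets of $\{1,\dots,n\}$, independent of $(S,X_0)$. Typically $g$ is the gradient of a smooth surrogate of $\ell$. We write $\rho_k^S$ for the law of $X_k$ given $S$. PAC-Bayesian theory bounds $\mathbb E[G_S(X_k)\mid S]$ in terms of $\mathrm{KL}(\rho_k^S\|\pi)$, for a data-independent prior $\pi$.

**Entropy flow for noisy algorithms.** Adding fresh $\mathcal N(0,\sigma^2I_d)$ noise to (1) gives SGLD. Following the KL divergence along this dynamics yields, informally,
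$$\mathrm{KL}(\rho_k^S\|\pi)\lesssim\frac{\eta^2}{\sigma^2}\sum_{j\ge1}e^{-c\eta\lambda j}\,\mathbb E\|\text{gradient at step }k-j\|^2\tag{2}$$
(Mou et al., 2018). This estimate is time-uniform, has no dimension factor, and does not need the algorithm to mix. Dupuis et al. (2025) extended the method to general Markov algorithms through Poissonization. Futami and Fujisawa (2023) and Harel et al. (2025) give other time-uniform bounds for Langevin dynamics.

**The case of plain SGD.** If single gradients have variance $s^2$ per coordinate, SGD is commonly modeled by SGLD with $\sigma=\eta s/\sqrt b$ (Jastrzębski et al., 2018). This model does not justify (2). Even when the gradient noise is Gaussian under $\mu_z$, the noise vectors belong to $S$ and are reused forever. Given $S$, one step has at most $\binom nb$ outcomes, so its divergence from a Gaussian kernel is infinite.

Earlier work goes around this obstacle in several ways.

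- Wang and Mao (2024) replace the minibatch noise by fresh Gaussian noise.
- Neu et al. (2021) perturb the output, with a bound that diverges as the perturbation vanishes. See Peng et al. (2026) for a refinement.
- Clerico et al. (2023) use the randomness of the initialization, and accumulate a Hessian term over the whole run.
- Stability bounds for non-convex losses need decreasing steps, added noise, or a term that does not vanish with $n$ (Hardt et al., 2016; Zhu et al., 2023).
- The fractal bounds of Camuto et al. (2021) contain a dependence term that is left unestimated.

Dupuis et al. (2025) come closest to our aim. They treat SGD either with a perturbed output, at a cost inversely proportional to the variance of the perturbation, or under an assumed growth bound on the score of the law of the iterates. Whether minibatch sampling can replace injected noise has also been studied empirically for privacy (Hyland and Tople, 2019).

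### 1.1 Contributions

We show that (2) holds for the recursion (1), with $\sigma=\eta s/\sqrt b$.

1. We prove the bound, with full-batch gradients, for all times after a burn-in shorter than one epoch (Theorem 1). The iterate is read on a grid whose mesh can be exponentially small in a power of $n$, and the bound does not deteriorate with the mesh. The initialization may depend on the data.
2. We remove the grid for exponentially many steps (Theorem 2).
3. We derive an entropy flow inequality for atomic kernels (Proposition 5). The infinite divergence between the empirical kernel and the prior kernel is replaced by a divergence computed under the data distribution. The price is a cap of order $b\log n$ on the information forgotten in one step.
4. We show that our condition on the step size cannot be relaxed by more than a constant factor, for any prior (Proposition 9).

The results need $n$ to be polynomially larger than $d$, so they do not cover overparameterized models. We have not optimized exponents or constants.

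**Organization of the paper.** Section 2 collects the tools that we cite. Section 3 states the main results and Section 4 presents the method. Section 5 gives applications. Omitted proofs are in the appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_*$ for the nuclear norm, and $F_\#\nu$ for a pushforward. Absolutely continuous measures are identified with their Lebesgue densities. The variables $Z,Z_1,Z_2,\dots$ are i.i.d. with law $\mu_z$. We set $\bar g(x):=\mathbb E\,g(x,Z)$ and $g_S(x):=\frac1n\sum_ig(x,z_i)$.

## 2. Technical Background

### 2.1 PAC-Bayesian bounds

Suppose that $\ell(x,Z)$ is $\Sigma^2$-subgaussian for every $x$, and fix a prior $\pi'$. With probability at least $1-\zeta$ over $S$, all members $\rho$ of a countable family of posteriors satisfy
$$\mathbb E_{x\sim\rho}[G_S(x)]\le2\Sigma\sqrt{\frac{\mathrm{KL}(\rho\|\pi')+\log(3/\zeta)}n}\tag{3}$$
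(Dupuis and Şimşekli, 2024).

### 2.2 Rényi divergence and hypercontractivity

The Rényi divergence of order two is $\mathrm R_2(\mu\|\nu):=\log\int(\mathrm d\mu/\mathrm d\nu)^2\mathrm d\nu$.

Let $\pi=\mathcal N(0,\tau^2I_d)$ and $Q(y,\cdot)=\mathcal N(\beta y,(1-\beta^2)\tau^2I_d)$, with $0<\beta<1$. Nelson (1973) proved that, for $p>1$,
$$\|Q\psi\|_{L^{p'}(\pi)}\le\|\psi\|_{L^p(\pi)}\qquad\text{whenever }p'-1\le(p-1)/\beta^2.\tag{4}$$

### 2.3 Averages over subsamples

Let $\bar\Phi$ be the average of a function $\Phi:\mathcal Z^N\to\mathbb R$ over all ordered $N$-tuples of entries of $S$ with distinct indices, and let $q=\lfloor n/N\rfloor$. Then (Hoeffding, 1963, Section 5)
$$\mathbb E\,e^{q\bar\Phi}\le\big(\mathbb E\,e^{\Phi(Z_1,\dots,Z_N)}\big)^q.\tag{5}$$

For a random matrix $X$ and $p\ge2$, put $|||X|||:=(\mathbb E\|X\|_{S_p}^p)^{1/p}$, where $S_p$ is the Schatten class. If $\mathbb E[Y\mid X]=0$, then
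$$|||X+Y|||^2\le|||X|||^2+(p-1)|||Y|||^2\tag{6}$$
(Ricard and Xu, 2016; Huang et al., 2020, Proposition 4.3). Finite-rank compression extends (6) to operators between separable Hilbert spaces.

## 3. Entropy Flow and Generalization of Plain SGD

### 3.1 Main assumptions and notations

**Assumption 1 (Smoothness).** The map $g$ is measurable and $C^1$ in $x$. There are $L,L_*,L_-\ge0$ such that $\eta(L+\lambda)\le1/8$ and, for all $x$ and $z$,
$$\|\nabla g(x,z)\|\le L,\qquad\|\nabla g(x,z)\|_*\le L_*,\qquad\|I_d-\eta\nabla g(x,z)\|\le1+\eta L_-.$$
We set $\mathsf T:=L_*+d(\lambda+L_-)$.

If $g$ is a gradient, $L_*$ bounds the sum of the absolute Hessian eigenvalues and $L_-$ bounds the negative curvature. One can always take $\mathsf T\le(2L+\lambda)d$.

**Assumption 2 (Gradient noise).** There are $s>0$ and a continuous function $D:\mathbb R^d\to\mathbb R_+$ such that the following hold, with $\sigma:=\eta s/\sqrt b$.

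- **(N.1)** $\mathbb E\exp\langle t,g(x,Z)-\bar g(x)\rangle\le\exp(s^2\|t\|^2)$ for all $x,t\in\mathbb R^d$.
- **(N.2)** For all integers $j\in[b/2,b]$ and all $x,y$ with $\|x-y\|\le\sigma$,
$$\mathrm R_2\Big(\mathrm{Law}\Big(\frac1{\sqrt j}\sum_{i=1}^j\big(g(y,Z_i)-\bar g(y)\big)\Big)\,\Big\|\,\mathcal N(0,s^2I_d)\Big)\le D(x).$$

This assumption concerns fresh samples at a fixed parameter. It says nothing about the law of the iterates. The noise may be non-Gaussian and may depend on the parameter.

Throughout, $C_0$ is a sufficiently large absolute constant, $\zeta\in(0,1)$, and $m\ge\log_2(n/\zeta)$ is an integer that sets the precision. Put
$$\gamma:=\eta\lambda,\qquad\theta:=\frac1{1+\gamma/8},\qquad H:=\frac{b\log n}{100},\qquad w:=\lceil C_0(d+1/\gamma)m\rceil.$$

**Assumption 3 (Regime).** **(R.1)** $\eta\mathsf T\le H/2$. **(R.2)** $n\ge(bw)^7$.

Condition (R.1) compares the change of log-volume in one step with the entropy of a minibatch.

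Let $\delta:=4^{-m}\sigma$, $R:=2^m\sigma$ and $\Omega:=[-2R,2R)^d$. We write $[x]:=\delta\lfloor x/\delta\rfloor$ for coordinatewise rounding, and $[\rho]$ for the image of a measure under it. Only the output is rounded; the recursion (1) runs in exact arithmetic. Our prior is
$$\bar\pi:=\tfrac12\pi+\tfrac12\mathrm{Unif}(\Omega),\qquad\pi:=\mathcal N\Big(0,\frac{\sigma^2}{1-(1-\gamma)^2}I_d\Big).$$
Here $\pi$ is the usual prior for SGLD. Finally, define
$$\kappa_S(x):=\frac{2b}{s^2}\|g_S(x)\|^2+D(x),$$
$$\mathcal I_k(S):=\sum_{j=1}^w\mathbb E\Big[\theta^{j-1}\kappa_S(X_{k-j})+\big(\kappa_S(X_{k-j})-H\big)_+\,\Big|\,S\Big].$$
The positive part vanishes wherever $\kappa_S\le H$.

### 3.2 Generalization bounds without injected noise

**Theorem 1 (All times).** *Under Assumptions 1–3, the following holds with probability at least $1-\zeta$ over $S$. For every initial law such that the iterates almost surely stay in the ball of radius $R$, and for every $k\ge w$,*
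$$\mathrm{KL}\big([\rho_k^S]\,\big\|\,[\bar\pi]\big)\le4\,\mathcal I_k(S)+14.$$

The iterates stay in that ball if $\|X_0\|\le R$ and $\sup_{x,i}\|g(x,z_i)\|\le\lambda R$. For fixed $b,d,\gamma$, condition (R.2) allows $m$ of order $n^{1/7}$. The radius is then exponentially large and the mesh exponentially small. Counting grid points would give a bound of order $dm$. When $\kappa_S\le H$, Theorem 1 has no factor depending on $d$, $m$ or $k$.

To remove the rounding we need more regularity. Its constant enters only through a logarithm in the hypotheses.

**Assumption 4.** There is $M\ge2$ with $m\ge C_0(d\log M+b)$ such that:

1. $\nabla g(\cdot,z)$ is $C^1$ and $M/(2d\eta\sigma)$-Lipschitz in operator norm, for every $z$;
2. for every $x$, the vector $(s\sqrt b)^{-1}\sum_{i\le\lceil b/2\rceil}g(x,Z_i)$ has a density of $W^{1,2}$ norm at most $M^d$;
3. given $S$, the vector $X_0/\sigma$ has a density whose $W^{1,2}$ and $L^\infty$ norms are at most $M^d$.

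Call $S$ *confining* if there is $r\le M\sigma$ such that $\|X_0\|\le r$ almost surely, and every minibatch update maps the ball of radius $r+\sigma$ into the ball of radius $r$. The second property holds if $\eta\sup_{x,i}\|g(x,z_i)\|+\sigma\le\gamma r$.

**Theorem 2 (Exact iterates).** *Under Assumptions 1–4, the following holds with probability at least $1-2\zeta$ over $S$. If $S$ is confining, then for all $w\le k\le2^{m/2}$,*
$$\mathrm{KL}(\rho_k^S\,\|\,\bar\pi)\le4\,\mathcal I_k(S)+17.$$

**Corollary 3 (Generalization bound for SGD).** *Let $\ell$ be $\Sigma^2$-subgaussian. In the setting of Theorem 1, with probability at least $1-2\zeta$, for all $k\ge w$,*
$$\mathbb E\big[G_S([X_k])\mid S\big]\le\frac{2\Sigma}{\sqrt n}\Big\{4\,\mathcal I_k(S)+17+\log\frac3\zeta\Big\}^{1/2}.$$
*If $\ell$ is $L_\ell$-Lipschitz, the same bound holds for $X_k$ after adding $2L_\ell\sqrt d\,4^{-m}\sigma$. In the setting of Theorem 2, with probability at least $1-3\zeta$, it holds for $X_k$ and $w\le k\le2^{m/2}$, with no added term and no continuity assumption on $\ell$.*

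*Proof.* Apply (3) with the prior $[\bar\pi]$ or $\bar\pi$, and use $\|x-[x]\|\le\sqrt d\,\delta$. ∎

## 4. Controlling an Atomic Markov Kernel

Two difficulties must be handled: the kernel is atomic, and the current iterate may depend on every sample. We first let each step choose its minibatch from a fresh, finite pool of samples. This keeps the first difficulty and removes the second. We then return to a reused dataset through (5).

In this section and in Appendices A and B, lengths are measured in units of $\sigma$. Thus $\delta=4^{-m}$, $R=2^m$ and $\pi=\mathcal N(0,I_d/\varepsilon)$, where $a:=1-\gamma$ and $\varepsilon:=1-a^2\in[\gamma,2\gamma]$. Define
$$v(y,z):=-\frac{g(\sigma y,z)}{s\sqrt b},\qquad\bar v(y):=b\,\mathbb E\,v(y,Z),\qquad\tilde v:=v-\bar v/b.$$
The update for a minibatch $\mathbf z=(z_1,\dots,z_b)$ becomes
$$F_{\mathbf z}(y)=ay+\bar v(y)+\sum_{l=1}^b\tilde v(y,z_l).$$
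It is $e^\Lambda$-Lipschitz, where $\Lambda:=\eta(\lambda+L_-)$ satisfies $\Lambda d\le H/2$. The population analogue of $\kappa_S$ is
$$\kappa(y):=\|\bar v(y)\|^2+\min_{\|x-y\|\le1}D(\sigma x).$$
Assumptions 1–3 are in force.

### 4.1 The entropy flow for one step

A *pool* is an array $(Z_{l,j})_{l\le b,\,j\le J}$ of samples, with $J:=\lceil n^{2/3}\rceil$. A minibatch is drawn from it by choosing one entry in each row, uniformly and independently.

For $b=1$, the next lemma is a standard estimate from the theory of soft covering (Wyner, 1975; Hayashi, 2006).

**Lemma 4.** *Let $f:\mathcal Z^b\to\mathbb R_+$ be symmetric, and let $\bar f$ be its average over the $J^b$ minibatches of an i.i.d. pool. Then*
$$\mathbb E\bar f^{\,4/3}\le\sum_{i=0}^b\binom biJ^{-i/3}\,\mathbb E\Big[\mathbb E\big[f(Z_1,\dots,Z_b)\mid Z_1,\dots,Z_i\big]^{4/3}\Big].$$

We apply it to the functional
$$\Psi(\nu):=\int\nu^{4/3}\pi^{-1/3}\,\mathrm dy,$$
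whose logarithm is a multiple of a Rényi divergence when $\nu$ is a probability measure. Rényi flows and hypercontractivity were combined for Langevin algorithms by Vempala and Wibisono (2019). Here the measures also carry a weight, which records the cost of the trajectory.

**Proposition 5 (Entropy flow).** *Let $Y$ have a density, and let $A,A^+\ge0$ be random variables with*
$$A^+\ge\kappa(Y)+\max(\theta A,\;A-H).\tag{7}$$
*Let $Y^+=F_{\mathbf z}(Y)$, where $\mathbf z$ is drawn from an i.i.d. pool, and the pool and the draw are independent of $(Y,A,A^+)$. Put*
$$\nu:=\mathbb E[e^{-A};Y\in\cdot\,],\qquad\nu^+:=\mathbb E[e^{-A^+};Y^+\in\cdot\mid\text{pool}].$$
*Then*
$$\mathbb E\,\Psi(\nu^+)\le e^{\gamma/18}\,\Psi(\nu)^\theta+\frac\gamma{72}\,e^{-H-1}\,\Psi(\nu).$$

The first term is the contraction that fresh noise would give. The second reflects the finite entropy of the pool.

### 4.2 From fresh pools to a reused dataset

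Set $\delta':=\delta e^{-\Lambda w}/(4d^{3/2})$. Fix $x\in\mathbb R^d$ and a list $\mathbf P$ of $w$ pools. Let $Y_0$ be uniform on the cube of side $\delta'$ centered at $x$. Obtain $Y_1,\dots,Y_w$ by drawing one minibatch from each pool in turn. Define
$$A_k:=\sum_{j<k}\Big(\theta^{k-1-j}\min(\kappa(Y_j),H)+(\kappa(Y_j)-H)_+\Big),$$
$$\mathcal E(\mathbf P,x):=\mathrm{KL}\big(\mathrm{Law}(Y_w-a^wx\mid\mathbf P)\,\|\,\pi\big)-4\,\mathbb E[A_w\mid\mathbf P].$$
Both terms of $\mathcal E$ are finite, since for fixed pools each $Y_j$ has a bounded, compactly supported density.

**Proposition 6.** *For i.i.d. pools and every $x$, we have $\mathbb E\exp(\mathcal E(\mathbf P,x)/3)\le e$.*

Now fill the $wbJ$ positions of $\mathbf P$ with entries of $S$ having distinct indices. Let $\bar{\mathcal E}(S,x)$ be the average of $\mathcal E(\mathbf P,x)$ over all such fillings.

**Proposition 7.** *With probability at least $1-\zeta/2$ over $S$, we have $\bar{\mathcal E}(S,x)\le6$ for all $x\in\delta'\mathbb Z^d$ with $\|x\|\le2R$.*

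Drawing from a random filling produces exactly the law of $w$ minibatches of SGD, conditioned to be pairwise disjoint. Since Proposition 7 is uniform in $x$, it can be applied at the grid point nearest to $X_{k-w}$, whatever happened before time $k-w$. This is why Theorem 1 needs no mixing assumption.

## 5. Applications

### 5.1 Gaussian gradient noise

Suppose that $g(x,Z)\sim\mathcal N(\bar g(x),s^2I_d)$ for every $x$. An example is $g(x,z)=\nabla\varphi(x)+z$ with Gaussian $z$ and a smooth, possibly non-convex $\varphi$. Assumption 2 holds with $D=0$.

If $\|g_S\|\le G$ along the run, with $G^2\le s^2\log n/200$, then $\kappa_S\le H$ and Theorem 1 reads
$$\mathrm{KL}\big([\rho_k^S]\,\|\,[\bar\pi]\big)\le14+\frac{8\eta^2}{\sigma^2}\sum_{j=1}^w\theta^{j-1}\,\mathbb E\big[\|g_S(X_{k-j})\|^2\mid S\big].$$
This is (2). Since $1-\theta\ge\gamma/9$, Corollary 3 gives, for all $k\ge w$,
$$\mathbb E\big[G_S([X_k])\mid S\big]\le\frac{2\Sigma}{\sqrt n}\Big\{\frac b\eta\cdot\frac{72\,G^2}{\lambda s^2}+17+\log\frac3\zeta\Big\}^{1/2}.$$
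The step size and batch size appear only through the ratio $\eta/b$, as the diffusion model predicts.

### 5.2 Non-Gaussian and parameter-dependent noise

**Proposition 8.** *Let $z=(u,\xi)$, with $\xi\sim\mathcal N(0,s^2I_d)$ independent of $u$, and let $g(x,z)=h(x,u)+\xi$. Suppose that $\|h(x,u)-\mathbb E\,h(x,u)\|\le G_1\le s/2$ for all $x$ and $u$. Then Assumption 2 holds with $D=3(G_1/s)^4$.*

A Gaussian component is not necessary. Let $g(x,z)=\nabla\varphi(x)+sz$, where $Z$ is centered and isotropic. Suppose that $\mathbb Ee^{\langle t,Z\rangle}<e^{\|t\|^2}$ for all $t\ne0$, and that some normalized sum of copies of $Z$ has finite $\mathrm R_2$ divergence from $\mathcal N(0,I_d)$. Then these divergences tend to zero (Bobkov et al., 2019). So Assumption 2 holds for large $b$, with a constant $D$ that tends to zero as $b\to\infty$.

### 5.3 Sharpness of the step size condition

Comparing entropy with contraction is classical for iterated function systems, and Camuto et al. (2021) used it to bound the dimension of invariant laws of SGD. The same counting argument shows that (R.1) is needed.

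**Proposition 9.** *Let $g(x,z)=z$, $\mu_z=\mathcal N(0,s^2I_d)$, $X_0=0$ and $\gamma\le1/8$, so that Assumptions 1 and 2 hold with $\mathsf T=\lambda d$ and $D=0$. Suppose that (R.2) holds but $\eta\mathsf T\ge4b\log n$. Then, for every $k\ge w$, we have $\mathbb E\,\mathcal I_k(S)\le1$, while:*

1. *$\mathrm{KL}([\rho_k^S]\,\|\,[\bar\pi])\ge dm/2$ for every $S$ with $\max_i\|z_i\|\le\lambda R$;*
2. *$\mathbb E\,\mathrm{KL}([\rho_k^S]\,\|\,\pi')\ge dm/2$ for every data-independent prior $\pi'$.*

## 6. Conclusion and Future Work

When the entropy of a minibatch dominates the change of volume in one step and the dataset is polynomially large, plain SGD satisfies the entropy flow bound of its Langevin model. The proof needs no regularity assumption on the law of the iterates and no ergodicity of the algorithm.

**Future work.** We do not know whether the horizon in Theorem 2 can be removed. The exponent in (R.2) is surely not optimal. Finally, $D$ charges at every step for a mismatch between the noise covariance and $s^2I_d$. A prior adapted to a smoothly varying covariance should do better.

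## Appendix A. Omitted proofs of Section 4

Since $C_0$ is large, so are $n$ and $m$. We often use $d,\,1/\gamma\le w/C_0$ and $bw\le n^{1/7}\le2^{m/7}$. Set
$$K:=e^{H/b}=n^{1/100},\qquad i_0:=\lfloor b/2\rfloor+1.$$
Note that $\nabla v=-(\eta/b)\nabla g$, and that $\mathbb E\,e^{\langle t,\tilde v(y,Z)\rangle}\le e^{\|t\|^2/b}$ by (N.1). By Weyl's inequality between eigenvalues and singular values, every matrix $N$ with $\|N\|\le1/2$ satisfies
$$\det(I_d+N)\ge e^{-2\|N\|_*}.\tag{8}$$

### A.1 Proof of Lemma 4

Let $b=1$ and $f_1:=f(Z_{1,1})$. We use symmetry, Jensen's inequality given $Z_{1,1}$, and subadditivity of the cube root:
$$\mathbb E\bar f^{\,4/3}=\mathbb E\big[f_1\bar f^{\,1/3}\big]\le\mathbb E\big[f_1(f_1/J+\mathbb Ef_1)^{1/3}\big]\le J^{-1/3}\,\mathbb Ef_1^{4/3}+(\mathbb Ef_1)^{4/3}.$$
For general $b$, apply this to the first row, conditionally on the others. Both resulting terms are $4/3$-moments of averages over the remaining rows. Repeat row by row, and group the $2^b$ terms by symmetry. ∎

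### A.2 Proof of Proposition 5

Let $\rho$ be the density of $Y$ and $\nu':=\mathbb E[e^{-A^+};Y\in\cdot\,]$. By (7) and conditional Jensen,
$$\nu'\le e^{-\kappa}\nu^\theta\rho^{1-\theta},\qquad\nu'\le e^{H-\kappa}\nu.\tag{9}$$
The density $\nu^+$ is the pool average of $(F_{\mathbf z})_\#\nu'$. Apply Lemma 4 at each point and integrate against $\pi^{-1/3}$. With $\mathbf Z=(Z_1,\dots,Z_b)$, this gives
$$\mathbb E\Psi(\nu^+)\le\sum_{i=0}^b\binom biJ^{-i/3}\,\mathbb E\Psi(\nu^{(i)}),\qquad\nu^{(i)}:=\mathbb E\big[(F_{\mathbf Z})_\#\nu'\mid Z_1,\dots,Z_i\big].\tag{10}$$
For an orientation-preserving diffeomorphism $W$, a change of variables gives
$$\Psi(W_\#\nu)=\int\nu^{4/3}\,(\det\nabla W)^{-1/3}\,(\pi\circ W)^{-1/3}\,\mathrm dy.\tag{11}$$

**Step 1: a Gaussian estimate.** Let $0<\alpha<1$ and $c=1-\alpha^2$. Suppose that $\mathbb Ee^{\langle t,V\rangle}\le e^{c\|t\|^2/\varepsilon}$ for all $t$. We claim that, for all $y,u\in\mathbb R^d$,
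$$\mathbb E\Big(\frac{\pi(y)}{\pi(\alpha y+u+V)}\Big)^{1/3}\le\alpha^{-d}\exp\Big(\frac{\varepsilon\|u\|^2}{2c}\Big).\tag{12}$$
The function $e^{\varepsilon\|\cdot\|^2/6}$ is a Gaussian mixture of exponentials of linear forms. Replacing $V$ by $\mathcal N(0,2cI_d/\varepsilon)$ therefore gives an upper bound, and
$$\mathbb Ee^{\varepsilon\|\alpha y+u+V\|^2/6}\le(1-2c/3)^{-d/2}\exp\Big(\frac{\varepsilon\|\alpha y+u\|^2}{6(1-2c/3)}\Big).$$
Now $1-2c/3=\alpha^2+c/3$. By Cauchy–Schwarz,
$$\|\alpha y+u\|^2\le(\alpha^2+c/3)\big(\|y\|^2+3\|u\|^2/c\big).$$
This proves (12).

**Step 2: the terms $i>b/2$.** The map $F_{\mathbf z}/a$ is the identity plus a $\frac17$-Lipschitz map, so $F_{\mathbf z}$ is a diffeomorphism. By (8),
$$\det\nabla F_{\mathbf z}\ge a^de^{-3\eta L_*}.\tag{13}$$
Use convexity of $\Psi$, then (11), then (12) with $\alpha=a$ and $u=\bar v(y)$:
$$\mathbb E\Psi(\nu^{(i)})\le\mathbb E\Psi\big((F_{\mathbf Z})_\#\nu'\big)\le a^{-4d/3}e^{\eta L_*}\int\nu'^{\,4/3}\,e^{\|\bar v\|^2/2}\,\pi^{-1/3}\,\mathrm dy.$$
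The prefactor is at most $e^{2\eta\mathsf T}\le e^H$. The second inequality in (9) and $\kappa\ge\|\bar v\|^2$ now give
$$\mathbb E\Psi(\nu^{(i)})\le e^{7H/3}\Psi(\nu)\le K^{5i}\Psi(\nu).$$

**Step 3: the terms $i\le b/2$.** Put $r=i/b$, $\beta=\sqrt{1-(1-r)\varepsilon}$ and $\alpha=a/\beta$. We separate the conditioned samples from the others:
$$F_{\mathbf Z}(y)=\beta W(y)+\bar v(y)+\sum_{l>i}\tilde v(y,Z_l),\qquad W(y):=\alpha y+\frac1\beta\sum_{l\le i}\tilde v(y,Z_l).$$
If $i=0$, then $W$ is the identity. Otherwise $W/\alpha$ is the identity plus a $\frac17$-Lipschitz map, and (8) gives $\det\nabla W\ge\alpha^de^{-5r\eta L_*}$. Since $1-\alpha^2=r\varepsilon/\beta^2$, estimate (12) applies to $W(y)$ with $u=0$. Also $\alpha^{-2}=1+r\varepsilon/a^2\le e^{3r\gamma}$. In both cases (11) yields
$$\mathbb E\Psi(W_\#\nu)\le\alpha^{-4d/3}e^{2r\eta L_*}\Psi(\nu)\le e^{2r\eta\mathsf T}\Psi(\nu)\le K^i\Psi(\nu).\tag{14}$$

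Now fix $Z_1,\dots,Z_i$. Let $Q$ be the kernel in (4) with parameter $\beta$. Its noise is $\xi\sim\mathcal N(0,(1-r)I_d)$. For a test function $\phi\ge0$, Cauchy–Schwarz and (N.2) with $j=b-i$ give
$$\mathbb E\big[\phi(F_{\mathbf Z}(y))\mid Z_1,\dots,Z_i\big]\le e^{(\kappa(y)-\|\bar v(y)\|^2)/2}\Big(\mathbb E_\xi\,\phi^2\big(\beta W(y)+\bar v(y)+\xi\big)\Big)^{1/2}.$$
The likelihood ratio of $\bar v(y)+\xi$ with respect to $\xi$ has $L^3$ norm $\exp(\|\bar v(y)\|^2/(1-r))\le e^{2\|\bar v(y)\|^2}$. By Hölder's inequality, the last display is therefore at most
$$e^{\kappa(y)}\,\psi(W(y)),\qquad\psi:=(Q\phi^3)^{1/3}.$$
We have $3+\beta^{-2}\ge4+\gamma/2=4/\theta$. So (4) with $p=4/3$ gives $\|\psi\|_{L^{4/\theta}(\pi)}\le\|\phi\|_{L^4(\pi)}$.

Use the first inequality in (9) and change variables. Then apply Hölder's inequality under $\pi$, with $\frac{3\theta}4+(1-\theta)+\frac\theta4=1$:
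$$\int\phi\,\nu^{(i)}\,\mathrm dy\le\int(W_\#\nu)^\theta(W_\#\rho)^{1-\theta}\,\psi\,\mathrm dy\le\Psi(W_\#\nu)^{3\theta/4}\,\|\phi\|_{L^4(\pi)}.$$
By duality, $\Psi(\nu^{(i)})\le\Psi(W_\#\nu)^\theta$. Jensen's inequality and (14) give $\mathbb E\Psi(\nu^{(i)})\le K^i\Psi(\nu)^\theta$.

**Step 4: summation.** Let $t:=K^5J^{-1/3}$. Then
$$K^2t\le n^{7/100-2/9}\le n^{-1/7}\le\frac{\gamma}{C_0b}.$$
In (10), the coefficient of $\Psi(\nu)^\theta$ is at most $(1+t)^b\le e^{\gamma/C_0}$. Since $b\le2i_0$, the coefficient of $\Psi(\nu)$ is at most
$$2^bt^{i_0}\le e^{-H}(4K^2t)^{i_0}\le4\gamma e^{-H}/C_0.$$
This concludes the proof. ∎

### A.3 Proof of Proposition 6

The discounted part of $A_k$ is at most $H/(1-\theta)$. Hence $(Y_k,A_k,A_{k+1})$ satisfies (7).

The centered chain $Y_k-a^kx$ follows the same recursion as $Y_k$, with $v$ and $\kappa$ translated by $a^kx$. Our assumptions are invariant under translation. Let
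$$\nu_k:=\mathbb E[e^{-A_k};Y_k-a^kx\in\cdot\mid\mathbf P],\qquad V_k:=\mathbb E\Psi(\nu_k).$$
Apply Proposition 5 conditionally on the earlier pools, and then Jensen's inequality:
$$V_{k+1}\le e^{\gamma/18}V_k^\theta+\omega V_k,\qquad\omega:=\frac\gamma{72}e^{-H-1}.$$

Put $y_k:=\max(1,\log V_k)$ and $t_k:=\min(\gamma y_k/36,\,H+1)$. Since $1-\theta\ge\gamma/9$,
$$V_{k+1}\le e^{y_k}\big(e^{-2t_k}+\omega\big)\le e^{y_k-t_k}.$$
The last step uses $e^{-t}-e^{-2t}\ge\omega$ for $\gamma/36\le t\le H+1$. Thus $y_{k+1}\le\max(1,y_k-t_k)$.

The density of $\pi$ is at least $(\gamma/8)^{d/2}$ on the unit ball. Therefore
$$y_0\le\frac d3\log\frac1{\delta'}+\frac d6\log\frac8\gamma\le\frac{Hw}6+2dm\le n.$$
Suppose that $y_w>1$. Then each of the $w$ steps either lowers $y_k$ by at least $H+1$, or multiplies it by at most $1-\gamma/36$. Counting both kinds of steps gives
$$w\le\frac{y_0}{H+1}+\frac{36}\gamma\log y_0\le\frac w6+2dm+\frac{36m}\gamma<w,$$
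a contradiction. So $V_w\le e$.

Finally, let $\rho$ be the density of $Y_w-a^wx$ given $\mathbf P$. The ratio $\nu_w/\rho$ is the conditional expectation of $e^{-A_w}$ given the endpoint. Two applications of Jensen's inequality give
$$\log\Psi(\nu_w)=\log\int\Big(\frac{\nu_w}\rho\Big)^{4/3}\Big(\frac\rho\pi\Big)^{1/3}\rho\,\mathrm dy\ge\frac13\mathrm{KL}(\rho\|\pi)-\frac43\mathbb E[A_w\mid\mathbf P].$$
The right side is $\mathcal E(\mathbf P,x)/3$. ∎

### A.4 Proof of Proposition 7

Let $q:=\lfloor n/(wbJ)\rfloor\ge\lfloor n^{4/21}/2\rfloor$. By (5) and Proposition 6, $\mathbb E\exp(q\bar{\mathcal E}(S,x)/3)\le e^q$. Hence $\mathbb P(\bar{\mathcal E}(S,x)>6)\le e^{-q}$.

There are at most $(5R/\delta')^d$ points $x$, and
$$d\log\frac{5R}{\delta'}+\log\frac2\zeta\le\frac{Hw}2+4dm\le n^{1/7}\log n\le q.$$
A union bound concludes the proof. ∎

## Appendix B. Omitted proofs of Section 3

Let $\mathcal C$ be the set of grid cubes of side $\delta$ that partition $\Omega$. Then $\log|\mathcal C|\le3dm$. For $c\in\mathcal C$, let $c^+$ be the concentric closed cube of side $(1+1/d)\delta$. The oscillation of $\log\pi$ on $c^+$ is at most $2Rd\delta\le1$. Therefore
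$$\pi(c^+)\le e^2\pi(c).\tag{15}$$

### B.1 Proof of Theorem 1

**Step 1: empirical and population gradients.** Let $\bar v_S(y):=\frac bn\sum_iv(y,z_i)$, so that $\|\bar v_S(y)\|^2=b\|g_S(\sigma y)\|^2/s^2$. By (N.1),
$$\mathbb Ee^{\langle t,\bar v_S(y)-\bar v(y)\rangle}\le e^{b\|t\|^2/n}.$$
Integrating $t$ against $\mathcal N(0,\frac n{4b}I_d)$ gives $\mathbb E\exp\big(\frac n{8b}\|\bar v_S(y)-\bar v(y)\|^2\big)\le2^{d/2}$. So, with probability at least $1-\zeta/2$, every grid point $y\in\Omega$ satisfies
$$\|\bar v_S(y)-\bar v(y)\|^2\le40bdm/n\le n^{-6/7}.$$
Both $\bar v$ and $\bar v_S$ are $1$-Lipschitz. Hence $\|\bar v(y)-\bar v_S(x)\|\le2n^{-3/7}$ whenever $\|x\|\le R$ and $\|x-y\|\le\delta$. For such pairs,
$$\kappa(y)\le\kappa_S(\sigma x)+1/w.\tag{16}$$
Fix $S$ for which (16) and the conclusion of Proposition 7 hold. All probabilities below are conditional on $S$.

**Step 2: an auxiliary trajectory.** Fix $k\ge w$. Let $x$ be a nearest point of $\delta'\mathbb Z^d$ to $X_{k-w}$, and draw $Y_0$ uniformly from the cube of side $\delta'$ centered at $x$. Run $(Y_j)$ with the minibatches $B_{k-w},\dots,B_{k-1}$ of the true trajectory. For $j\le w$,
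$$\|Y_j-X_{k-w+j}\|\le e^{\Lambda w}\sqrt d\,\delta'=\frac\delta{4d}.$$
Also $\|a^wx\|\le2Re^{-C_0m}\le\delta/(4d)$. Put $\tilde Y:=Y_w-a^wx$. Then $X_k\in c$ implies $\tilde Y\in c^+$.

Each summand of $A_w$ is a nondecreasing $1$-Lipschitz function of $\kappa(Y_j)$. So (16) gives $\mathbb EA_w\le\mathcal I_k(S)+1$.

Let $\mathcal D$ be the event that these $w$ minibatches are pairwise disjoint. It is independent of $X_{k-w}$, and $\mathbb P(\mathcal D^c)\le(bw)^2/n$. Given $\mathcal D$, the minibatches have the law of draws from uniformly filled pools. Convexity of the KL divergence, over the filling and over $x$, together with Proposition 7 gives
$$\mathrm{KL}\big(\mathrm{Law}(\tilde Y\mid\mathcal D)\,\|\,\pi\big)\le6+4\,\mathbb E[A_w\mid\mathcal D].$$

**Step 3: rounding.** Let $p_c:=\mathbb P(X_k\in c\mid\mathcal D)$ and $f:=\sum_c\frac{p_c}{\pi(c)}\mathbf 1_{c^+}$. Then $\int f\,\mathrm d\pi\le e^2$ by (15). By the Donsker–Varadhan inequality,
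$$\sum_cp_c\log\frac{p_c}{\pi(c)}\le\mathbb E[\log f(\tilde Y)\mid\mathcal D]\le8+4\,\mathbb E[A_w\mid\mathcal D].$$
On $\mathcal D$ we use $\bar\pi(c)\ge\pi(c)/2$, and on $\mathcal D^c$ we use $\bar\pi(c)\ge1/(2|\mathcal C|)$. By convexity and $A_w\ge0$,
$$\mathrm{KL}([\rho_k^S]\,\|\,[\bar\pi])\le\log2+8+4\,\mathbb EA_w+\frac{(bw)^2}n\,3dm\le4\,\mathcal I_k(S)+14.\qquad∎$$

### B.2 Proof of Theorem 2

We show that $\rho_k^S$ is nearly constant on the cubes of $\mathcal C$. The tool is an inequality of Lasota–Yorke type for a mollified chain. We obtain it by iterating (6), in the manner of Ben-Aroya et al. (2008).

**Step 1: transfer operators.** Equip $\mathcal H:=W^{1,2}(\mathbb R^d)$ with the norm
$$\|u\|_{\mathcal H}^2=\|u\|_2^2+M^{-2}\|\nabla u\|_2^2.$$
Let $T_{\mathbf z}u:=(F_{\mathbf z})_\#u$. By (13), $1/\det\nabla F_{\mathbf z}\le e^{2H}$. We also have $\|(\nabla F_{\mathbf z})^{-1}\|\le2$, and Assumption 4 gives $\|\nabla\log\det\nabla F_{\mathbf z}\|\le M$. Since
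$$(\nabla T_{\mathbf z}u)\circ F_{\mathbf z}=\frac{(\nabla F_{\mathbf z})^{-\top}\big(\nabla u-u\,\nabla\log\det\nabla F_{\mathbf z}\big)}{\det\nabla F_{\mathbf z}},$$
the norm of $T_{\mathbf z}$ on $\mathcal H$ is at most $3e^H$.

Let $\mathcal H_0\subset\mathcal H$ consist of the functions supported in the ball of radius $M$. Let $U:\mathcal H_0\to\mathcal H$ be convolution with the uniform density on the ball of radius $\delta$. This operator is a contraction, and it acts componentwise on $(u,\nabla u/M)$. Its squared Hilbert–Schmidt norm is therefore at most $(d+1)(M/\delta)^d$. With $p:=3dm$, it follows that $\|U\|_{S_p}\le e$.

**Step 2: Hoeffding decomposition.** For $I\subset\{1,\dots,n\}$ with $|I|\le b$, let $T^I$ be the expectation of $T_{\mathbf z}$ when $\mathbf z$ consists of $(z_i)_{i\in I}$ and $b-|I|$ fresh samples. Put
$$\Delta^I:=\sum_{I'\subset I}(-1)^{|I\setminus I'|}T^{I'}.$$
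The operator that evolves densities under (1) is
$$P_S=\sum_{|I|\le b}\frac{\binom b{|I|}}{\binom n{|I|}}\Delta^I=P'+P'',$$
where $P'$ collects the terms with $|I|<i_0$.

If $|I|<i_0$, then $T^I$ involves at least $\lceil b/2\rceil$ fresh samples. It maps any probability density to a mixture of translates and reflections of the densities in Assumption 4. Hence $\|P'u\|_{\mathcal H}\le3^bM^d$ for every probability density $u$.

Each $\Delta^I$ depends only on $(z_i)_{i\in I}$ and has mean zero in each of these variables. Apply (6) once for each sample, and use $\binom ni\ge(n/b)^i$:
$$|||P''U|||^2\le9e^{2H+2}\sum_{i\ge i_0}\binom bi^2\Big(\frac{4pb}n\Big)^i\le9e^2\Big(\frac{64K^4pb}n\Big)^{i_0}\le\frac1{4e^2}.$$
By Markov's inequality, $\|P''U\|\le1/2$ with probability at least $1-e^{-p}\ge1-\zeta$. Fix a confining $S$ for which this and the conclusion of Theorem 1 hold. Write $\rho_k=\rho_k^S$.

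**Step 3: the mollified chain.** Let $u_0:=\rho_0$ and $u_{k+1}:=P_SUu_k$. These are probability densities, and confinement keeps them in $\mathcal H_0$. By Step 2,
$$\|u_{k+1}\|_{\mathcal H}\le\tfrac12\|u_k\|_{\mathcal H}+3^bM^d.$$
Thus $\|u_k\|_{\mathcal H}\le2\cdot3^bM^d$, and
$$\|\nabla u_k\|_1\le(2M)^{d/2}M\|u_k\|_{\mathcal H}\le2^{m/4}.$$
The operator $P_S$ contracts $L^1$, and $\|Uu-u\|_1\le\delta\|\nabla u\|_1$. Therefore $\|\rho_k-u_k\|_1\le k\delta2^{m/4}$.

Let $\hat u$ denote the function obtained by averaging $u$ over each grid cube. Averaging contracts $L^1$, and $\|u-\hat u\|_1\le\sqrt d\,\delta\|\nabla u\|_1$. For $k\le2^{m/2}$ we obtain
$$\|\rho_k-\hat\rho_k\|_1\le(2k+\sqrt d)\,\delta\,2^{m/4}\le3\cdot2^{-5m/4}.$$

**Step 4: entropy inside the cubes.** We have $\|\rho_k\|_\infty\le M^de^{2Hk}$, so $\log(\|\rho_k\|_\infty|\Omega|)\le2^m$. The set $E:=\{\rho_k>2\hat\rho_k\}$ has $\rho_k$-mass $t\le6\cdot2^{-5m/4}$. Since $\int\rho_k/(\hat\rho_k|\Omega|)\le1$, Jensen's inequality on $E$ gives
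$$\int\rho_k\log\frac{\rho_k}{\hat\rho_k}\le\log2+t\log(\|\rho_k\|_\infty|\Omega|)+t\log\frac1t\le2.$$
The oscillation of $\log\bar\pi$ on each cube of $\mathcal C$ is at most $1$. Hence
$$\mathrm{KL}(\rho_k\|\bar\pi)\le\mathrm{KL}([\rho_k]\,\|\,[\bar\pi])+3,$$
and Theorem 1 concludes the proof. ∎

## Appendix C. Omitted proofs of Section 5

### C.1 Proof of Proposition 8

By scaling, take $s=1$. Hoeffding's lemma bounds the expectation in (N.1) by $e^{(1+G_1^2)\|t\|^2/2}\le e^{\|t\|^2}$.

Let $V:=j^{-1/2}\sum_{i\le j}\big(h(y,u_i)-\mathbb Eh(y,u)\big)$, and let $V'$ be an independent copy. The law in (N.2) is that of $V$ plus an independent standard Gaussian vector. Its divergence therefore equals $\log\mathbb Ee^{\langle V,V'\rangle}$.

By Hoeffding's lemma, $\mathbb Ee^{\langle V,V'\rangle}\le\mathbb Ee^{G_1^2\|V\|^2/2}$. Hoeffding's inequality in Hilbert space (Pinelis, 1994, Theorem 3.5) gives $\mathbb P(\|V\|^2\ge t)\le2e^{-t/(2G_1^2)}$. Integrating this tail,
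$$\mathbb Ee^{G_1^2\|V\|^2/2}\le1+\frac{2G_1^4}{1-G_1^4}\le1+3G_1^4.\qquad∎$$

### C.2 Proof of Proposition 9

Here $\kappa_S$ is constant in $x$ and has mean $2bd/n$. So $\mathbb E\,\mathcal I_k(S)\le4wbd/n\le1$.

We again use units of $\sigma$. The iterates lie in the ball of radius $r_S:=\sqrt b\max_i\|z_i\|/(s\gamma)$, and $\mathbb Er_S\le\sqrt{bnd}/\gamma\le2^m$. Let
$$j_S:=\lceil\gamma^{-1}\log(1+r_S/\delta)\rceil.$$
The dataset and the last $\min(j_S,k)$ minibatches determine $X_k$ up to distance $\delta$. The Shannon entropy of the rounded iterate thus satisfies
$$\mathbb H([\rho_k^S])\le j_S\,b\log n+d\log3.$$
We have $j_S\le2.2\,m/\gamma$ when $r_S\le2^m$. By Jensen's inequality, also $\mathbb Ej_S\le2.2\,m/\gamma$. Since $\gamma d\ge4b\log n$, the entropy is at most $0.55\,dm+d\log3\le0.8\,dm$, both for such $S$ and on average.

Every grid cube has $\bar\pi$-mass at most $\delta^d$, and $\log\delta^{-d}\ge1.38\,dm$. This proves the first claim.

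Given the minibatches alone, $X_k$ is an isotropic Gaussian vector with variance at least $1$ per coordinate. So $\mathbb H([X_k])\ge\log\delta^{-d}$. For every prior $\pi'$,
$$\mathbb E\,\mathrm{KL}([\rho_k^S]\,\|\,\pi')\ge\mathbb H([X_k])-\mathbb E\,\mathbb H([\rho_k^S])\ge dm/2.\qquad∎$$
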